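# Feedback alignment converges because a distance decreases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback alignment trains a hidden layer by passing errors through a fixed matrix $B$ instead of the transposed forward weights. Lillicrap, Cownden, Tweed and Akerman proved that this drives the error of a linear network with one hidden layer to zero, provided that $B$ has independent columns and the initial weights satisfy a quadratic constraint. Here we derive their theorem from a single identity. Some zero-error network has output weights exactly equal to $B^T$, and the squared Euclidean distance to that network falls at a rate equal to twice the squared error. The proof uses no conservation law, no separate estimate of the weights and no assumption on their initial values. The same identity handles online learning at a fixed learning rate, and smooth convex losses that attain their minimum.

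---

A linear network with hidden weights $A$ and output weights $W$ computes the map $WA$. If its target is $T$, its error matrix is $E=T-WA$, and feedback alignment [1] changes the weights according to

$$\dot W=EA^T,\qquad \dot A=BE. \tag{1}$$

Gradient descent would have $W^T$ in place of $B$. With $B$ fixed, the error can rise as well as fall. The main theorem of Lillicrap et al. (Theorem 1 of [1]) says that $E\to0$ when $B^+B=I$ and the conserved matrix

$$C=BW+W^TB^T-AA^T \tag{2}$$

is zero.

Their proof has several stages. It derives the conservation of $C$, uses $C=0$ to show that $\|BE\|^2$ decreases, bounds $A$ through an eigenvalue estimate and a differential inequality, and bounds a second derivative in order to apply Barbalat's lemma. This yields $EA^T\to0$. Since $A$ may be degenerate, a further argument is needed to reach $E\to0$.

The closest later work is by Baldi, Sadowski and Lu [2], who study long-term existence and convergence for these equations. Garg and Vempala [3], who analyse a variant with optimally chosen output weights, credit them with the extension to arbitrary initial weights. As we recall it, the argument of [2] keeps the invariant (2) and a separate differential inequality for $\|A\|^2$, and then obtains a square-integrability estimate; we have not re-examined it line by line. We therefore claim neither arbitrary initialization nor the use of square-integrability as new. Other convergence proofs assume that the dynamics decouple into scalar equations [4], or that the hidden layer is very wide [5].

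Our contribution is a quantity whose derivative does all of this work at once. It comes from three observations. *(i)* Because $B$ has independent columns, some matrix $A_*$ satisfies $B^TA_*=T$, so the network $(W,A)=(B^T,A_*)$ has zero error. *(ii)* The squared distance to this network obeys

$$\frac{d}{dt}\Big(\|W-B^T\|^2+\|A-A_*\|^2\Big)=-2\|E\|^2. \tag{3}$$

*(iii)* Equation (3) both bounds the weights and makes $\|E\|^2$ integrable, which forces $E\to0$ (Supplementary Proof 1).

The cancellation behind (3) is already visible with one neuron per layer and $T=B=1$:

$$(W-1)\dot W+(A-1)\dot A=\big[(W-1)A+(A-1)\big]E=(WA-1)E=-E^2.$$

The calculation for matrices is the same. The weights need not arrive at the reference network, because they stop wherever the error vanishes. In this example the trajectory from the origin follows the parabola $W=A^2/2$ and tends to $(W,A)=(2^{-1/3},2^{1/3})$, not to $(1,1)$.

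Measuring progress by the distance to a solution is a classical idea, used for relaxation methods [6] and the least-mean-squares rule [7]. The tendency of $W$ to align with $B^T$ was observed in [1], and Refinetti et al. [8] describe a preference of the dynamics for aligned solutions. What we add is that the exactly aligned solution is the right point from which to measure distance. We have not found identity (3) in earlier work. Since it does not rely on a conservation law, the argument carries over to discrete updates (Supplementary Proof 2). It also extends to other losses (Supplementary Proof 3).

## Methods Summary

All matrices are real. The network has $n_i$ inputs, $n_h$ hidden units and $n_o$ outputs, so $A$ is $n_h\times n_i$, $W$ is $n_o\times n_h$, $B$ is $n_h\times n_o$ and $T$ is $n_o\times n_i$. We write $B^+$ for the Moore–Penrose pseudoinverse, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ for the Frobenius inner product and $\|\cdot\|$ for its norm. Factors move across this inner product by the rules

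$$\langle X,GA^T\rangle=\langle XA,G\rangle,\qquad \langle Y,BG\rangle=\langle B^TY,G\rangle. \tag{4}$$

The only outside result we use is the basic existence theorem for differential equations. A continuously differentiable vector field on $\mathbb R^n$ has a unique maximal solution from each initial point, and if that solution stays bounded in forward time, it is defined for all $t\ge0$.

---

# Supplementary Information

## Introduction to the proofs.

Proof 1 is the complete proof of the convergence theorem. Proofs 2 and 3 are not needed for it. They reuse its calculation in two further settings.

## Proof #1: The error tends to zero.

On input $x$, the network has hidden activity $h=Ax$ and error $e=Ex$. Feedback alignment makes the updates $\Delta W=\eta\,eh^T$ and $\Delta A=\eta\,Bex^T$. Averaging over inputs with identity second-moment matrix and passing to continuous time gives system (1), the setting of the theorem in [1].

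**Theorem 1.** *Suppose that $B^+B=I$. For every target $T$ and all initial weights, the solution of*

$$\dot W=EA^T,\qquad \dot A=BE,\qquad E=T-WA$$

*exists for all $t\ge0$, is bounded, and satisfies $\lim_{t\to\infty}E=0$.*

The theorem of Lillicrap et al. is the case in which the initial weights also satisfy $C=0$.

*Proof.* Put $A_*=(B^+)^TT$, so that $B^TA_*=(B^+B)^TT=T$, and let

$$D=\|W-B^T\|^2+\|A-A_*\|^2 .$$

By (4),

$$
\begin{aligned}
\tfrac12\dot D&=\langle W-B^T,\,EA^T\rangle+\langle A-A_*,\,BE\rangle\\
&=\langle WA-B^TA+B^TA-B^TA_*,\;E\rangle\\
&=\langle WA-T,\,E\rangle=-\|E\|^2 .
\end{aligned}
\tag{5}
$$

Thus $D(t)\le D(0)$, so the weights stay in a fixed ball and the solution exists for all $t\ge 0$. Since $D\ge0$, integrating (5) shows that $f=\|E\|^2$ satisfies $\int_0^\infty f\,dt\le D(0)/2$.

The derivative $\dot f$ is a polynomial in the bounded weights, so $|\dot f|\le K$ for some $K>0$. Hence $f(t+s)\ge f(t)-Ks$ for $s\ge0$. Integrating over $0\le s\le f(t)/K$ gives

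$$\frac{f(t)^2}{2K}\le\int_t^\infty f(u)\,du\;\longrightarrow\;0\qquad(t\to\infty). \tag{6}$$

Therefore $E\to0$. ∎

Step (6) is the standard argument for the Lipschitz case of Barbalat's lemma, written out in full. The hypothesis on $B$ served only to solve $B^TA_*=T$. The conclusion therefore holds whenever the column space of $T$ lies in that of $B^T$.

## Proof #2: Online learning at a fixed learning rate.

Keep $A_*$ and $D$ as above. The algebra in (5) shows that, for every $n_o\times n_i$ matrix $G$,

$$\langle W-B^T,\,GA^T\rangle+\langle A-A_*,\,BG\rangle=-\langle E,G\rangle. \tag{7}$$

We apply this to a network that learns from one input at a time:

$$h_k=A_kx_k,\qquad e_k=Tx_k-W_kh_k,$$

$$W_{k+1}=W_k+\eta\,e_kh_k^T,\qquad A_{k+1}=A_k+\eta\,Be_kx_k^T .$$

Write $D_k$ for the value of $D$ at step $k$, and set $M=\|A_*\|+\sqrt{D_0}$. Given (7), the argument follows the usual pattern for a single layer [7].

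**Theorem 2.** *Suppose that $B^+B=I$, that $\|x_k\|\le R$ for all $k$, and that $\eta>0$ satisfies $\eta R^2(M^2+\|B\|^2)\le1$. Then*

$$\sum_{k=0}^\infty\|e_k\|^2\le \frac{D_0}{\eta}.$$

*In particular, $e_k\to0$.*

No statistical assumption is made about the inputs.

*Proof.* Take $G=e_kx_k^T$ in (7), so that $\langle E,G\rangle=\|e_k\|^2$ at step $k$. Expanding the squares in $D_{k+1}$ gives

$$D_{k+1}=D_k-2\eta\|e_k\|^2+\eta^2\big(\|e_k\|^2\|h_k\|^2+\|Be_k\|^2\|x_k\|^2\big).$$

If $D_k\le D_0$, then $\|A_k\|\le M$, so the last term is at most $\eta^2R^2(M^2+\|B\|^2)\|e_k\|^2\le\eta\|e_k\|^2$. In that case

$$D_{k+1}\le D_k-\eta\|e_k\|^2\le D_0 .$$

By induction this holds for every $k$. Summing the first inequality over $k$ and using $D_k\ge0$ proves the bound. ∎

## Proof #3: Convex losses.

For a general loss $\mathcal L$ of the network's map $WA$, feedback alignment becomes

$$\dot W=GA^T,\qquad \dot A=BG,\qquad G=-\nabla\mathcal L(WA). \tag{8}$$

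**Theorem 3.** *Suppose that $B^+B=I$, and that $\mathcal L:\mathbb R^{n_o\times n_i}\to\mathbb R$ is convex, twice continuously differentiable and minimized at $T$. Then every solution of (8) exists and is bounded for $t\ge0$, and $\mathcal L(WA)\to\mathcal L(T)$.*

These conditions hold for the mean squared error under any distribution of inputs and targets with finite second moments. The inputs may be correlated and the targets noisy.

*Proof.* Let $f=\mathcal L(WA)-\mathcal L(T)\ge0$. By (7) and convexity,

$$\tfrac12\dot D=\langle T-WA,\,\nabla\mathcal L(WA)\rangle\le-f .$$

As in Proof 1, the weights are bounded, the solution exists for all $t\ge0$, and $f$ is integrable. The derivative $\dot f$ is a continuous function of the weights, so it too is bounded. Inequality (6) then gives $f\to0$. ∎
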